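\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\poly}{poly}

\title{Recovering Sparse Neural Networks\\Without Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that sparse ReLU networks can be recovered without searching over the $\binom dk$ possible supports of a neuron that reads $k$ of $d$ inputs. Fix the fan-in, the depth, and a finite alphabet for the hidden weights. Then every bias-free network with $s$ nonzero weights can be recovered as a function, to any accuracy, from $\poly(s)\log d$ random samples, in time $\poly(s)\,d\log d$ and with $O(s+\log d)$ words of memory. The degrees of these polynomials do not depend on the fan-in or the depth, and the wiring and output weights are arbitrary. Convergence is linear with exact labels, and label noise costs a polynomial factor. For real hidden weights we prove approximate recovery and, under bounded overlap and a minimum-signal condition, exact recovery of the receptive fields. The proofs rest on an identity showing that the \emph{square} of a homogeneous residual exposes hidden interactions one input at a time. Statistical query lower bounds indicate that our sample complexity has the right dependence on $s$ under bounded overlap, and that the real-weight guarantee fails if biases are allowed.
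\end{abstract}

\section{Introduction}

Suppose that labels are generated by a sparse multilayer perceptron (MLP) with $d$ inputs and $s$ nonzero weights, in which each hidden neuron has at most $k$ incoming connections. Few samples should suffice to determine such a network, and little memory is needed to store it. Can it also be \emph{found} quickly, or must a learner try all $\binom dk$ ways to wire a neuron? We show that for bias-free ReLU networks this search can be avoided. The time can be made linear in the size of the dataset and polynomial in $s$, with an exponent that depends on neither $k$ nor the depth.

In practice, good sparse networks are usually obtained by training a dense network and pruning it \citep{frankle}. \citet{fp} asked when they can be recovered directly. They gave a guarantee for iterative hard thresholding (IHT) on bias-free networks with one hidden layer and Gaussian inputs, under either ternary or real hidden weights. Their algorithm stores only the nonzero weights. However, its sensing matrix has a block for every activation pattern of a sparse neuron, so each iteration scans at least $\binom dk$ blocks. For $k\ge3$ this grows much faster with $d$ than a step of dense training.

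A better implementation of gradient descent cannot remove this cost. For even $k$, the ternary network
\begin{equation}\label{eq:parity}
 \pi(x)=\sum_{u\in\{\pm1\}^k}u_1\cdots u_k\,(u^Tx)_+
\end{equation}
is nonzero and odd in each input, so it is uncorrelated with every function that omits one of its inputs. Consequently, methods that see labels only through approximate correlations $\E[y\,g(x)]$, as gradients of the squared loss do, need $d^{\Omega(k)}$ queries or precision $d^{-\Omega(k)}$ \citep{goel}.

We get around this barrier by also correlating with the squared residual. If $f$ is Lipschitz and positively homogeneous and $x$ is standard Gaussian, Euler's relation $x^T\nabla f=f$ and integration by parts give
\begin{equation}\label{eq:euler}
 \sum_{i=1}^d\E\big[(f-\E f)^2(x_i^2-1)\big]=2\Var(f).
\end{equation}
So whatever cancellations occur in $f$, some single input is visible in its square. We prove a conditional version of \eqref{eq:euler} that extends a visible set of inputs by one more input, until the set exposes an interaction that has not yet been found. Our contributions are as follows.
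\begin{itemize}
\item We recover \emph{every} bias-free network of fixed fan-in and depth with quantized hidden weights and real output weights (Theorem~\ref{thm:main}). No separation, rank, sign or genericity condition is needed. Labels may be noisy, and inputs need not be Gaussian. In the ternary model of \citet{fp}, this identifies every hidden weight vector exactly, up to an unavoidable sign (Corollary~\ref{cor:weights}).
\item For real hidden weights, we learn every bias-free network whose last-layer units each depend on boundedly many inputs, and give a condition under which these input sets are found exactly (Theorem~\ref{thm:real}).
\item We give statistical query evidence that avoiding enumeration requires order $s^2$ samples, which is what we use under bounded overlap, and that homogeneity cannot be dropped (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no earlier noise-tolerant algorithm for these classes, even with one hidden layer, whose time is polynomial in $d$ and $s$ with an exponent independent of $k$. The price is a leading constant that depends on the fan-in and depth and that we do not make explicit.

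\section{Related work}

\subsection{Sparse Neural Networks}
Our starting point is \citet{fp}, who combine the convex formulation of \citet{pe} with the analysis of IHT by \citet{jain}. We keep their bias-free planted model, their two types of hidden weights, and their goal of memory proportional to the sparsity. They list deeper networks, vector outputs and non-Gaussian data as open directions. Our results cover all three.

\subsection{Learning ReLU Networks from Random Examples}
\citet{ckm} showed that bias-free ReLU networks with Gaussian inputs are learnable in time polynomial in $d$ but exponential in the network size and in $1/\epsilon$. \citet{dikr} replaced the size by the number of relevant directions, and \citet{dlb} allow biases when that number is constant. We borrow from \citet{ckm} the idea of subtracting the network's restriction to known directions and exploiting the homogeneity of the remainder. These results do not give polynomial time in our setting. A sparse network can have order $s$ relevant directions, and resolving a single neuron requires $\epsilon\le1/\poly(s)$.

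For one hidden layer of width $m$, \citet{dk} learn arbitrary networks in time $(dm/\epsilon)^{O(m)}$. Polynomial time is known under rank conditions \citep{atv}, for positive output weights \citep{ddwz,zheng}, and for boundedly many negative output weights \citep{fewneg}. Networks assembled from many copies of \eqref{eq:parity} are rank deficient, have vanishing low-order moment tensors, and have many negative weights.

\subsection{Growing Supports One Coordinate at a Time}
The closest algorithmic precedent is \citet{apvz}, who learn sparse polynomials by growing a monomial using correlations with the squared target. Their argument relies on a leading monomial whose square cannot cancel, and ReLU networks have no such term. Squared responses are also used to screen pairwise interactions \citep{fan}. Other methods grow supports under a staircase assumption \citep{abbe} or after randomly perturbing the input distribution \citep{kst}. \citet{joshi} characterize the query complexity when the total number of relevant inputs is constant, and \citet{tv} learn sums of many low-dimensional functions from chosen queries. We show that homogeneity alone supplies a staircase, for a sum of arbitrarily many overlapping terms.

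\section{Preliminaries}

We observe independent samples $(x,y)$ with $x\in\R^d$ and $y=f^\star(x)+\xi$, where
\[
 f^\star(x)=\sum_{j=1}^m v_j\phi_j(x),\qquad
 (\phi_1(x),\dots,\phi_m(x))=\big(W_L\cdots(W_2(W_1x)_+)_+\cdots\big)_+ .
\]
We call each $\phi_j$ a \emph{unit}. Units are Lipschitz and \emph{homogeneous}: $\phi_j(\tau x)=\tau\phi_j(x)$ for $\tau\ge0$. The \emph{receptive field} $R_j\subseteq[d]$ consists of the inputs joined to unit $j$ by a path of nonzero weights. We discard units with $v_j=0$ or $R_j=\emptyset$, so $m$ is at most the number $s$ of nonzero weights. Let $\cH$ be the family of nonempty subsets of receptive fields, and let
\[
 P=\#\{(j,j'):R_j\cap R_{j'}\ne\emptyset\}.
\]
Then $m\le P\le m^2$. We have $P=O(m)$ under \emph{bounded overlap}, meaning that each field meets boundedly many others. This holds, for example, if the fan-in, fan-out and depth are bounded.

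The coordinates of $x$ will be i.i.d.\ with density $p$ and distribution function $\Phi$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\sd$ for standard deviation, $\Lip$ for the Euclidean Lipschitz constant, and $T+i$ for $T\cup\{i\}$.

We use two standard decompositions \citep{kuo}. Let $E_i$ average a function over $x_i$, let $O_i$ set $x_i=0$, and define
\[
 \Pi_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i,\qquad
 A_T=\prod_{i\in T}(I-O_i)\prod_{i\notin T}O_i .
\]
Each family of operators sums to the identity. Both $\Pi_T$ and $A_T$ return functions of $x_T$, annihilate functions that omit a variable of $T$, and multiply Lipschitz constants by at most $2^{|T|}$. The \emph{ANOVA components} $F_T=\Pi_TF$ are orthogonal, and $\E[F\mid x_T]=\sum_{U\subseteq T}F_U$. The \emph{anchored component} $A_TF$ vanishes when any coordinate in $T$ is zero, and is homogeneous if $F$ is. ANOVA components are what the data reveal; anchored components are what we can subtract without losing homogeneity.

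Finally, $\psi_0=1$ and $\psi_a(t)=\sqrt2\cos(a\pi\Phi(t))$, $a\ge1$, form an orthonormal basis of $L^2(p)$. For a multi-index $\alpha$ on $T$ put $\psi_\alpha(x)=\prod_{i\in T}\psi_{\alpha_i}(x_i)$. Given a cutoff $D$, let
\[
 [F]_T=\max_{\alpha\in[D]^T}|\E[F\psi_\alpha]|,\qquad [D]=\{1,\dots,D\}.
\]
This quantity depends only on $F_T$.

\section{Theoretical results}

\begin{assumption}[Data]\label{as:data}
The coordinates of $x$ are i.i.d.\ with a known, positive, locally Lipschitz density $p$ satisfying $\int t^4p(t)\,dt<\infty$ and $\int(1+t^2)|(tp(t))'|\,dt<\infty$. The noise $\xi$ is independent of $x$, with $\E\xi=0$ and $\|\xi\|_4\le\sigma$.
\end{assumption}

This covers Gaussian, Laplace and logistic inputs, and Student inputs with more than four degrees of freedom.

\begin{assumption}[Planted network]\label{as:net}
One of the following holds.
\begin{itemize}
\item[(a)] There are $L$ hidden layers, and each hidden neuron has at most $k$ nonzero incoming weights, all in a known finite set $\mathcal Q\subset\R$. We put $K=k^L$.
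\item[(b)] The hidden weights are real, the depth and fan-in are arbitrary, and $|R_j|\le K$ for all $j$.
\end{itemize}
In both cases the widths and the real output weights are unrestricted.
\end{assumption}

Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $p$ and on $(k,L,\mathcal Q)$ or $K$. Real arithmetic and evaluation of $\psi_a$ have unit cost, and the algorithm contains a finite table of numbers depending on the same parameters as $C$. Samples are read-only and do not count toward working memory.

\paragraph{The algorithm.}
We maintain an estimate $\hat f$, initially zero. A \emph{round} has parameters $D,\theta,\Lambda$ and uses a fresh batch of samples, with residual labels $z=y-\hat f(x)$. Let $\bar z$ be the median-of-means estimate of $\E z$ from half of the batch. For $q\in\{1,2\}$, let $\hat c_q(\alpha)$ be the median-of-means estimate of $\E[(z-\bar z)^q\psi_\alpha]$ from the other half. These numbers are recomputed whenever needed. Call $T$ \emph{$q$-heavy} if
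\[
 1\le|T|\le qK\quad\text{and}\quad\max_{\alpha\in[D]^T}|\hat c_q(\alpha)|>\theta\Lambda^q .
\]

The round first \emph{screens} for supports. Starting from $\cK=\{\emptyset\}$, it calls $\textsc{Visit}(\emptyset)$ repeatedly until a call leaves $\cK$ unchanged.
\begin{quote}
$\textsc{Visit}(T)$:
\begin{enumerate}
\item For each $S\in\cK$ and each $1$-heavy $U\subseteq T\cup S$, insert all subsets of $U$ into $\cK$.
\item If $T$ is $2$-heavy, or $T\subseteq S\cup S'$ for some $S,S'\in\cK$, call $\textsc{Visit}(T+i)$ for each $i\notin T$.
\end{enumerate}
\end{quote}

The round then \emph{fits} the residual. It uses a dictionary of units that is finite up to renaming of inputs and is closed under renaming and under setting inputs to zero. Under Assumption~\ref{as:net}(a) this is the set of all admissible units, which is finite up to renaming because each unit unrolls into a $k$-ary tree of depth $L$. Let $\cL(\cK)$ be the span of the dictionary units that depend only on $x_S$ for some $S\in\cK$. We add to $\hat f$ any
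\begin{equation}\label{eq:fit}
 h\in\operatorname*{argmin}_{h\in\cL(\cK)}\ \sum_{\emptyset\ne S\in\cK}\ \sum_{\alpha\in[D]^S}\big(\E[h\psi_\alpha]-\hat c_1(\alpha)\big)^2 .
\end{equation}

Write $f=f^\star-\hat f$. We say the batch is \emph{accurate} if
\[
 \big|\hat c_q(\alpha)-\E[(f-\E f)^q\psi_\alpha]\big|\le\theta\Lambda^q
 \quad\text{for }q\in\{1,2\},\ 1\le|T|\le 2K,\ \alpha\in[D]^T .
\]
The core of the paper is the following deterministic bound on what screening can miss.

\begin{lemma}[Screening finds the interactions]\label{lem:screen}
Let $f$ be a sum of homogeneous Lipschitz functions, each depending only on $x_{R_j}$ for some $j$, where $|R_j|\le K$. Suppose that Assumption~\ref{as:data} holds, $\sd(f)\le\Lambda$, and the batch is accurate. Then screening returns a family $\cK\subseteq\cH\cup\{\emptyset\}$ that is closed under taking subsets. Put $a_S=\Lip(f_S)$ and $r=\sum_{S\in\cH\setminus\cK}A_Sf$. For each $\eta>0$ there are $D_0$ and $C_\eta$, depending only on $\eta,K,p$, such that if $D\ge D_0$ then
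\begin{equation}\label{eq:screen}
 \sum_{S\in\cH\setminus\cK}\|f_S\|_2^2\ \le\ \Var(r)\ \le
 \sum_{S\in\cH\setminus\cK}\ \sum_{\substack{S'\in\cH\\S'\cap S\ne\emptyset}}
 \Big(\eta\,a_Sa_{S'}+C_\eta\,\theta\Lambda(\Lambda+a_{S'})\Big).
\end{equation}
If the summands of $f$ are multiples of units admissible under Assumption~\ref{as:net}(a), then \eqref{eq:screen} also holds with $\eta=0$, with constants depending only on $k,L,\mathcal Q,p$.
\end{lemma}

The error in \eqref{eq:screen} is incurred once per overlapping pair. Following the best single input at each step could lose a factor of $m$ each time, and would lead to $m^{\Theta(K)}$ samples. The proof instead sums over all visited sets of a given size, which loses only a constant per step.

\begin{theorem}[Recovery of all quantized sparse networks]\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:net}(a) hold. Let $\sigma$, $P$, a bound $\epsilon_0\ge\sd(f^\star)$, a target $\epsilon\in(0,\epsilon_0)$ and $\delta\in(0,1)$ be given, and put $\ell=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. With suitable parameters, $\ell$ rounds use
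\[
 n\le CP^2\big(\ell+(\sigma/\epsilon)^4\big)\log(2d\ell/\delta)
\]
samples. With probability at least $1-\delta$, they take time $Cm^5nd$, use $C(m+\log(2d\ell/\delta))$ words of memory, and return a network $\hat f$ that satisfies Assumption~\ref{as:net}(a), has at most $Cm$ nonzero weights, and obeys
\[
 \sd(\hat f-f^\star)\le\epsilon
 \quad\text{and}\quad
 |\hat f(x)-f^\star(x)|\le C\sqrt m\,\epsilon\,\|x\|_\infty\ \text{ for all }x\in\R^d .
\]
\end{theorem}

\begin{remark}
Any upper bound on $P$, such as $s^2$, can be used in its place. With exact labels, each halving of the error costs $O(s^4\log d)$ samples in general and $O(s^2\log d)$ under bounded overlap. Vector outputs are handled one coordinate at a time.
\end{remark}

Different deep networks can compute the same function, so without further assumptions the function is all one can recover. With one hidden layer we can read off the weights.

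\begin{corollary}[Ternary weights]\label{cor:weights}
Let $f^\star(x)=\sum_jv_j(u_j^Tx)_+$, where each $u_j\in\{-1,0,1\}^d$ has exactly $k$ nonzeros and $u_j\ne\pm u_{j'}$ for $j\neq j'$. Apply Theorem~\ref{thm:main} with $\epsilon\le c\min_j|v_j|$. For each pair $\pm u$ with $k$ nonzeros, let $\hat v_u$ be the total output weight of the neurons $u$ and $-u$ in $\hat f$. Then the $m$ pairs with largest $|\hat v_u|$ are exactly $\pm u_1,\dots,\pm u_m$, and $\sum_j(\hat v_{u_j}-v_j)^2\le C\epsilon^2$.
\end{corollary}

The signs are not identifiable in general: if $u_1+u_2+u_3=0$, then $\sum_j(u_j^Tx)_+=\sum_j(-u_j^Tx)_+$.

\begin{theorem}[Real hidden weights]\label{thm:real}
Suppose that Assumptions~\ref{as:data} and~\ref{as:net}(b) hold, and put $\lambda_j=|v_j|\Lip(\phi_j)$. Given the numerical bounds below, one round achieves each of the following with probability at least $1-\delta$, in time $Cm^5nd$ and with $C(m+\log(2d/\delta))$ words of memory.
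\begin{itemize}
\item[(i)] Let $\Gamma>0$ satisfy $\Gamma^2\ge\sum_{R_j\cap R_{j'}\ne\emptyset}\lambda_j\lambda_{j'}$, and let $\epsilon\in(0,1)$. From $n=CP^2(1+\sigma/\Gamma)^4\log(2d/\delta)$ samples, it returns a ReLU network with at most $Cm$ nonzero weights and $\sd(\hat f-f^\star)\le\epsilon\Gamma$. Here $C=C(K,p,\epsilon)$.
\item[(ii)] Suppose that all $\lambda_j\le1$, that each $R_j$ meets $R_{j'}$ for at most $\Delta$ indices $j'$, and that $\|f^\star_R\|_2\ge\mu>0$ for each inclusion-maximal receptive field $R$. From $n=C(m+\sigma^2)^2\log(2d/\delta)$ samples, screening returns exactly $\cH\cup\{\emptyset\}$, and hence all maximal receptive fields. Here $C=C(K,p,\Delta,\mu)$.
\end{itemize}
\end{theorem}

Under bounded overlap one may take $\Gamma^2=\Delta\sum_j\lambda_j^2$. Thus the error in (i) is measured on an $\ell_2$ scale, on which a few units do not suffice to approximate the network.

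We close with two limits. A \emph{statistical query} algorithm with tolerance $\gamma$ asks for expectations of functions of $(x,y)$ with values in $[-1,1]$, and receives answers with adversarial error at most $\gamma$. This is the usual proxy for $\gamma^{-2}$ samples \citep{feldman}. We say it \emph{learns} a family if, for every member $f^\star$, it attains $\sd(\hat f-f^\star)\le\frac12\sd(f^\star)$ with probability at least $2/3$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let the inputs and the noise be standard Gaussian.
\begin{itemize}
\item[(i)] Let $k$ be even, $b\ge1$ and $d\ge(2kb)^3$. There is a family of one-hidden-layer ternary networks of fan-in $k$, with $m=2^kb$, $P=4^kb$ and $\sd(f^\star)=c_k>0$, that cannot be learned with tolerance $2k/b$ using fewer than $d^{2(k-1)/3}$ queries.
\item[(ii)] Let $K$ be even and $d$ sufficiently large. There is a family of two-hidden-layer networks \emph{with biases}, with $O(Kd)$ nonzero weights, $m=2K$, $|R_j|=K$, $\lambda_j\le2\sqrt K$ and $\sd(f^\star)\ge1/8$, that cannot be learned with tolerance $d^{-K/8}$ using fewer than $c_Kd^{K/4}$ queries.
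\end{itemize}
\end{theorem}

By (i), avoiding $d^{\Omega(k)}$ queries requires tolerance $O(1/P)$, which corresponds to $\Omega(P^2)$ samples. Theorem~\ref{thm:main} learns this family from $O(P^2\log d)$ samples. By (ii), Theorem~\ref{thm:real}(i) has no statistical query analogue for networks with biases. The appendices contain all proofs.

\section{Discussion}

For bias-free ReLU networks of bounded fan-in and depth, sparsity saves time as well as samples and memory. The cancellations that hide a neuron from the gradient of the squared loss cannot also hide it from the squared residual. As a result, the fan-in and depth affect only the leading constant in the cost of recovery.

\paragraph{Limitations and future work.}
Our constants come from compactness and from equivalence of norms. We expect them to grow very quickly with $K$, and with $1/\epsilon$ in Theorem~\ref{thm:real}(i). The results therefore describe scaling in $d$ and $s$; we report no experiments and do not claim that the algorithm is practical as stated. We need independent input coordinates with a known law, and a fresh batch in each round. For real hidden weights we do not recover the individual weights. The optimal sample complexity under unbounded overlap is open. So is the case of biases drawn from a fixed finite alphabet, which Theorem~\ref{thm:lower}(ii) does not exclude.

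\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:screen}}

\subsection{A dilation identity and a compactness estimate}

For $q\in\{1,2\}$, let $\|G\|_{(q)}$ be the least $B$ such that
\[
 |G(0)|\le B,\qquad |G(u)-G(u')|\le B\,|u-u'|\,(1+|u|+|u'|)^{q-1}\quad\text{for all }u,u',
\]
where $|\cdot|$ is the Euclidean norm. Then $|G(u)|\le\|G\|_{(q)}(1+|u|)^q$, each $E_i$ is bounded in this norm, and $\|GG'\|_{(2)}\le2\|G\|_{(1)}\|G'\|_{(1)}$. Hence, for mean-zero functions $G,G'$ of at most $K$ variables each,
\begin{equation}\label{eq:basic}
\begin{gathered}
 \|G\|_{(1)}+\|G\|_4\le C\Lip(G),\qquad
 \|\Pi_T(GG')\|_{(2)}\le C\Lip(G)\Lip(G'),\\
 \|\Pi_T(GG')\|_2\le\|G\|_4\|G'\|_4 .
\end{gathered}
\end{equation}

Let $\chi=-(tp)'/p$; for Gaussian inputs, $\chi(t)=t^2-1$. If $g:\R\to\R$ has $\|g\|_{(2)}<\infty$, then $tp(t)g(t)$ and its derivative are integrable by Assumption~\ref{as:data}. The derivative therefore integrates to zero, so for $t\sim p$,
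\begin{equation}\label{eq:parts}
 \E[tg'(t)]=\E[\chi(t)g(t)],\qquad\text{and in particular }\E\chi(t)=0 .
\end{equation}
For a function $G(u,t)$ of $u=x_T$ and $t=x_i$, define
\[
 (J_q^iG)(u)=\int_0^1\tau^{q-1}\,\E_t\big[\chi(t)\,G(u/\tau,t)\big]\,d\tau .
\]
Since $\E\chi=0$, we may subtract $G(u/\tau,0)$ inside the expectation. This gives
\begin{equation}\label{eq:dom}
 \tau^{q-1}\big|\E_t[\chi(t)G(u/\tau,t)]\big|\le C\|G\|_{(q)}(1+|u|)^{q-1}\qquad(0<\tau\le1),
\end{equation}
so the integral converges.

\begin{lemma}[Dilation identity]\label{lem:dilate}
Let $r:\R^d\to\R$ be homogeneous and Lipschitz. Put $M_T=\E[r\mid x_T]$, $V_T=\Pi_T\Var(r\mid x_T)$ and $Y_{T,i}=\Pi_{T+i}\big[(M_{T+i}-M_T)^2\big]$. Then
\begin{align}
 r_T&=\sum_{i\notin T}\Pi_TJ_1^i\,r_{T+i}&&\text{if }r(x_T,0)\equiv0,\label{eq:first}\\
 V_T&=\sum_{i\notin T}\Pi_TJ_2^i\,(V_{T+i}+Y_{T,i})&&\text{for every }T.\label{eq:second}
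\end{align}
\end{lemma}

\begin{proof}
Fix $u\in\R^T$ and let $z$ collect the remaining random coordinates. If $\|G\|_{(2)}<\infty$, then $\tau\mapsto\E G(\tau z)$ is Lipschitz on $[0,1]$. For each $\tau>0$, Rademacher's theorem shows that $G$ is differentiable at $\tau z$ almost surely. Dominated convergence, followed by \eqref{eq:parts} in each coordinate, gives
\begin{equation}\label{eq:scale}
 \tau\frac{d}{d\tau}\E G(\tau z)=\sum_{i\notin T}\E[\chi(z_i)G(\tau z)] .
\end{equation}
Apply this to $G=r(u,\cdot)$, use $r(u,\tau z)=\tau r(u/\tau,z)$, divide by $\tau$, and integrate over $\tau\in[0,1]$. We obtain
\begin{equation}\label{eq:mean}
 M_T=r(\cdot,0)+\sum_{i\notin T}J_1^iM_{T+i}.
\end{equation}
Next let $v(\tau)=\Var_z\,r(u,\tau z)$, so that $v(0)=0$. Apply \eqref{eq:scale} to $r(u,\cdot)$ and to its square, and use $\E\chi=0$ to complete the square:
\begin{align*}
 \tau v'(\tau)&=\sum_{i\notin T}\E\big[\chi(z_i)\big(r(u,\tau z)-\E\, r(u,\tau z)\big)^2\big]\\
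 &=\tau^2\sum_{i\notin T}\E\big[\chi(z_i)\big(r(u/\tau,z)-M_T(u/\tau)\big)^2\big].
\end{align*}
Conditioning the $i$th term on $z_i$ and integrating in $\tau$ yields
\begin{equation}\label{eq:var}
 \Var(r\mid x_T)=\sum_{i\notin T}J_2^i\big[\Var(r\mid x_{T+i})+(M_{T+i}-M_T)^2\big].
\end{equation}
Finally, $\Pi_TJ_q^iG=\Pi_TJ_q^i\Pi_{T+i}G$ for any function $G$ of $x_{T+i}$ with $\|G\|_{(q)}<\infty$. Indeed, a component of $G$ that omits $x_i$ is annihilated by $J_q^i$. A component that omits a variable of $T$ still omits it after $J_q^i$, and is then annihilated by $\Pi_T$. Applying $\Pi_T$ to \eqref{eq:mean} and \eqref{eq:var} finishes the proof.
\end{proof}

The operator $J_q^i$ evaluates its argument far out in the tails. The next estimate, of Ehrling type, shows that it is nevertheless controlled by finitely many coefficients.

\begin{lemma}[Compactness]\label{lem:compact}
For each $\eta>0$ there are $D_0$ and $C_\eta$ such that, for $q\in\{1,2\}$, every function $G$ of $x_U$ with $|U|\le2K+1$ and $\|G\|_{(q)}<\infty$, and every $i\in U$,
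\[
 \|G\|_{4/q}+\|J_q^iG\|_{4/q}\le\eta\|G\|_{(q)}+C_\eta\max_{\alpha\in\{0,\dots,D_0\}^U}|\E[G\psi_\alpha]| .
\]
On a fixed finite-dimensional space of such functions the bound holds with $\eta=0$, with constants depending on the space.
\end{lemma}

The maximum is always at most $\|G\|_2$. It is at most $[G]_U$ if $G=\Pi_UG$ and $D\ge D_0$.

\begin{proof}
Fix $q$ and $|U|$. We claim that for some $D_0$, the left side is at most $\eta$ whenever $\|G\|_{(q)}\le1$ and the maximum is at most $1/D_0$. Otherwise there is a sequence $G_n$ with $\|G_n\|_{(q)}\le1$, with every coefficient tending to zero, and with left side greater than $\eta$. By Arzel\`a--Ascoli, a subsequence converges locally uniformly to a continuous function $G$. All these functions are dominated by $(1+|u|)^q\in L^{4/q}\subseteq L^2$. So all coefficients of $G$ vanish, and $G=0$ everywhere because $p>0$.

Along the subsequence, dominated convergence gives $\|G_n\|_{4/q}\to0$. It also gives $\E_t[\chi(t)G_n(u/\tau,t)]\to0$ for each $u$ and $\tau$, and then $\|J_q^iG_n\|_{4/q}\to0$ by \eqref{eq:dom}. This contradiction proves the claim. For general $G$, divide by the larger of $\|G\|_{(q)}$ and $D_0$ times the maximum.

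On a finite-dimensional space the maximum is a norm once $D_0$ is large, so it dominates every seminorm up to a constant.
\end{proof}

\subsection{Bounding the missed interactions}

\paragraph{What screening guarantees.}
Put $g=(f-\E f)^2$. On an accurate batch, a $1$-heavy set $U$ has $f_U\ne0$, so $U\in\cH$. Thus $\cK\subseteq\cH\cup\{\emptyset\}$, and $\cK$ is closed under subsets by construction. Let $\cM=\cH\setminus\cK$ be the family of \emph{missed} sets. Call a missed set $S$ \emph{light} if $[f]_S\le2\theta\Lambda$.

Consider the last call to $\textsc{Visit}(\emptyset)$, during which $\cK$ is constant. A set visited in this call is \emph{open} if it passes the test in line 2, and \emph{closed} otherwise. The following properties are immediate from the algorithm and the accuracy of the batch.
\begin{itemize}
\item[(S1)] If $T$ is open, every $T+i$ is visited. By induction on size, every member of $\cK$ is open. Open sets have at most $2K$ elements.
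\item[(S2)] If $T$ is visited, $S'\in\cK$, and $S\in\cH$ is a subset of $T\cup S'$, then $S$ is in $\cK$ or is light.
\item[(S3)] If $T$ is closed, then $[g]_T\le2\theta\Lambda^2$, and no two members of $\cK$ cover $T$. (If $|T|>2K$, then $g_T=0$.)
\end{itemize}

\paragraph{The remainder.}
The function $r=\sum_{S\in\cM}A_Sf$ is homogeneous and Lipschitz. For $T\in\cK$, no missed set lies in $T$, so $r(x_T,0)\equiv0$. Since $f-r=\sum_{S\in\cK}A_Sf$, we have $r_S=f_S$ for $S\notin\cK$. This proves the first inequality in \eqref{eq:screen}.

By homogeneity and Lipschitz continuity, $\tau\,\E[f\mid x_S=u/\tau]\to f(u,0)$ as $\tau\to0$. Apply $A_S$, which annihilates $f_U$ for $U\subsetneq S$. We find that $A_Sf(u)=\lim_{\tau\to0}\tau(A_Sf_S)(u/\tau)$, and so
\begin{equation}\label{eq:anchor}
 \Lip(A_Sf)\le2^K\Lip(f_S).
\end{equation}
Write $S\sim S'$ if two members of $\cH$ intersect, and define
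\[
 b_S=\sum_{S''\in\cM,\ S''\supseteq S}a_{S''},\qquad w_S=\sum_{S'\sim S}a_{S'},
\]
\[
 Z_1=\sum_{S\in\cM}a_Sw_S,\qquad Z_2=\theta\Lambda\sum_{S\in\cM}\sum_{S'\sim S}(\Lambda+a_{S'}).
\]
The weight $w_S$ increases with $S$, and each member of $\cH$ has at most $2^K$ subsets. Together with \eqref{eq:anchor}, this gives
\begin{equation}\label{eq:count}
 \Lip(r_S)\le4^Kb_S,\qquad\sum_{S'\sim S}b_{S'}\le2^Kw_S,\qquad\sum_{S\in\cH}b_Sw_S\le2^KZ_1 .
\end{equation}

Call a quantity \emph{negligible} if for every $\eta>0$ it is at most $\eta Z_1+C_\eta Z_2$ whenever $D\ge D_0(\eta)$, with constants depending only on $\eta,K,p$. A sum of boundedly many negligible quantities is negligible. Also, if $X'$ is negligible and $X\le C\eta Z_1+C_\eta X'$ for every $\eta>0$, then $X$ is negligible: first fix $\eta$, then bound $X'$ using $\eta/C_\eta$ in place of $\eta$. We must show that $V_\emptyset=\Var(r)$ is negligible.

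\paragraph{Step 1: components of $r$.}
We show that
\[
 X=\sum_{S\in\cH:\ S\in\cK\text{ or }S\text{ light}}\|r_S\|_4\,w_S
\]
is negligible. For light $S$, Lemma~\ref{lem:compact} and \eqref{eq:basic} give $\|r_S\|_4=\|f_S\|_4\le C\eta a_S+C_\eta\theta\Lambda$. So the contribution $X_{\rm light}$ of light sets is negligible.

Let $X_t$ be the contribution of the members of $\cK$ of size $t\ge1$. For such a set $S$, \eqref{eq:first} and Lemma~\ref{lem:compact} give
\[
 \|r_S\|_4\le\sum_{i\notin S:\ S+i\in\cH}\big(C\eta\,b_{S+i}+C_\eta\|r_{S+i}\|_4\big).
\]
By (S1) and (S2), each $S+i$ here is in $\cK$ or is light. Multiply by $w_S\le w_{S+i}$ and sum over $S$. Each set arises as $S+i$ at most $K$ times, so \eqref{eq:count} yields
\[
 X_t\le C\eta Z_1+C_\eta(X_{t+1}+X_{\rm light}).
\]
Since $X_{K+1}=0$, downward induction shows that $X$ is negligible.

\paragraph{Step 2: closed sets.}
We show that $B=\sum_{T\text{ closed}}\|V_T\|_2$ is negligible. Let
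\[
 \cP_T=\{(S,S')\in\cH^2:\ T\subseteq S\cup S',\ S\setminus T=S'\setminus T\}.
\]
For $S,S'\in\cH$, the product $F_SF_{S'}$ of two components is annihilated by $\Pi_T$ unless $(S,S')\in\cP_T$. Each pair belongs to $\cP_T$ for at most $2^K$ sets $T$. Call a pair in $\cP_T$ \emph{inner} if $S\cup S'=T$, and \emph{outer} otherwise. Outer pairs intersect. Since $r-\E[r\mid x_T]=\sum_{S\not\subseteq T}r_S$, for every $T$ we have
\begin{equation}\label{eq:expand}
 V_T=\sum_{\text{outer}}\Pi_T(r_Sr_{S'}),\qquad g_T=\sum_{\cP_T}\Pi_T(f_Sf_{S'}).
\end{equation}
Now let $T$ be closed. By (S3), every pair in $\cP_T$ has a missed member. By (S2), the pair has a \emph{light} member in each of two cases: when it is inner, since then $S,S'\subseteq T$; and when one member, say $S'$, is in $\cK$, since $S\subseteq T\cup S'$.

Let $G_T$ be the part of the sum for $g_T$ that comes from intersecting pairs. The remaining pairs partition $T$. There are at most $2^{|T|}$ of them and each is inner, so
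\[
 [f_Sf_{S'}]_T=[f]_S[f]_{S'}\le2\theta\Lambda\sd(f)\le2\theta\Lambda^2 .
\]
With (S3) this gives $[G_T]_T\le C\theta\Lambda^2$. By Lemma~\ref{lem:compact} and \eqref{eq:basic},
\[
 \|G_T\|_2\le\sum_{(S,S')\in\cP_T,\ S\sim S'}\big(C\eta\,a_Sa_{S'}+C_\eta\theta\Lambda^2\big).
\]
This also holds when the sum is empty, because then $G_T=0$. Every pair has a missed member, so $\sum_{T\text{ closed}}\|G_T\|_2$ is negligible.

It remains to compare $G_T$ with $V_T$. Outer pairs with two missed members contribute equally to both. Every other term of $G_T-V_T$ comes from an intersecting pair with a light member, say $S$. As $f_S=r_S$, the term has norm at most $C\|r_S\|_4(a_{S'}+b_{S'})$. Summing with \eqref{eq:count} gives $\sum_{T\text{ closed}}\|G_T-V_T\|_2\le CX$. Hence $B$ is negligible.

\paragraph{Step 3: open sets.}
Let $B_t$ be the sum of $\|V_T\|_2$ over open sets of size $t$. Expanding the definition of $Y_{T,i}$ gives
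\[
 Y_{T,i}=\sum_{S\cup S'=T+i,\ \ i\in S\cap S'}\Pi_{T+i}(r_Sr_{S'}).
\]
This sum and the sum for $V_{T+i}$ in \eqref{eq:expand} involve only intersecting pairs. Each pair occurs for at most $C$ choices of $(T,i)$, because $T+i\subseteq S\cup S'$. If $T$ is open, then by (S1) and (S2) each $S\in\cH$ occurring in $Y_{T,i}$ is in $\cK$ or is light. Summing over open $T$ and $i\notin T$, \eqref{eq:basic} and \eqref{eq:count} therefore give
\[
 \sum_{T,i}\|V_{T+i}+Y_{T,i}\|_{(2)}\le C\sum_{S\sim S'}b_Sb_{S'}\le CZ_1,\qquad
 \sum_{T,i}\|Y_{T,i}\|_2\le CX .
\]
Apply Lemma~\ref{lem:compact} to each term of \eqref{eq:second}. Each $T+i$ is open or closed, and arises at most $2K+1$ times. Thus
\[
 B_t\le C\eta Z_1+C_\eta(B_{t+1}+B+X).
\]
Since $B_{2K+1}=0$, downward induction shows that $B_0=\Var(r)$ is negligible. This proves \eqref{eq:screen}.

\paragraph{The quantized case.}
Here $f$ and $r$ are linear combinations of admissible units, since setting inputs to zero preserves admissibility. We applied Lemma~\ref{lem:compact} only to $f_S$, $r_S$, $G_T$ and $V_{T+i}+Y_{T,i}$. Each of these is a linear combination of functions of the same set of at most $2K+1$ variables, obtained by averaging out variables from a unit or from a product of two partially averaged units. After that set is renamed as $\{1,\dots,t\}$, there are only finitely many such functions, and the list does not depend on $d$, $m$ or the wiring. So every application of Lemma~\ref{lem:compact} holds with $\eta=0$, and Steps 1--3 give $\Var(r)\le CZ_2$. \qed

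\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:weights}}

We first analyze the estimates, the fit and the cost of one round. These three parts hold for any dictionary and are reused in Appendix~\ref{app:real}.

\begin{lemma}[Estimation]\label{lem:estimate}
For $f$ as in Lemma~\ref{lem:screen}, $\|f-\E f\|_4^2\le C\sum_{S\in\cH}\Lip(f_S)^2$. If $\|f-\E f\|_4+\sigma\le\Lambda$ and $\theta\le1$, then a batch of $C\theta^{-2}\log(2d/\delta)$ samples is accurate with probability at least $1-\delta$, where now $C$ also depends on $D$.
\end{lemma}

\begin{proof}
If $\E[U^3V]=0$, then
\[
 \E(U+V)^4\le\E U^4+8\,\E U^2V^2+3\,\E V^4\le(\|U\|_4^2+4\|V\|_4^2)^2 .
\]
Apply this to the splitting $F=E_iF+(I-E_i)F$ for each coordinate in turn. We get $\|f-\E f\|_4^2\le\sum_{S\in\cH}4^{|S|}\|f_S\|_4^2$, and \eqref{eq:basic} gives the first claim.

For $n$ i.i.d.\ variables of variance $\nu^2$, the median of $O(\log(1/\delta'))$ block means has error $O(\nu\sqrt{\log(1/\delta')/n})$ with probability at least $1-\delta'$ \citep{lm}. Hence $|\bar z-\E f|\le\theta\Lambda/4$ with probability at least $1-\delta/2$. Condition on such a value of $\bar z$. Then $\|z-\bar z\|_4\le2\Lambda$ and $|\psi_\alpha|\le2^K$, so $(z-\bar z)^q\psi_\alpha$ has variance at most $C\Lambda^{2q}$. Since $\E\psi_\alpha=0$ and $\xi$ is independent of $x$, its mean is $\E[f\psi_\alpha]$ for $q=1$, and
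\[
 \E[(f-\E f)^2\psi_\alpha]+2(\E f-\bar z)\,\E[f\psi_\alpha]
\]
for $q=2$. The last term is at most $\theta\Lambda^2/2$ in absolute value. A union bound over the at most $2(1+dD)^{2K}$ statistics completes the proof.
\end{proof}

\begin{lemma}[Fitting]\label{lem:fit}
If $D$ is large enough in terms of the dictionary and the batch is accurate, then the solution $h$ of \eqref{eq:fit} satisfies, for every $h^*\in\cL(\cK)$,
\[
 \sd(f-h)\le3\sd(f-h^*)+2\sqrt{m(D+1)^K}\,\theta\Lambda .
\]
\end{lemma}

\begin{proof}
Let $c(F)$ be the vector of coefficients $\E[F\psi_\alpha]$ appearing in \eqref{eq:fit}. It has at most $m(D+1)^K$ entries, and $|c(F)|\le\sd(F)$. If $F\in\cL(\cK)$, its nonzero components are indexed by $\cK$ and lie, after renaming, in fixed finite-dimensional spaces. Basis expansions converge uniformly on the unit spheres of these spaces, so $\sd(F)\le2|c(F)|$ for large $D$.

The vector $c(h)$ is the orthogonal projection of $\hat c_1$ onto a subspace containing $c(h^*)$. Therefore
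\[
 \tfrac12\sd(h-h^*)\le|c(h)-c(h^*)|\le|\hat c_1-c(h^*)|\le\sd(f-h^*)+\sqrt{m(D+1)^K}\,\theta\Lambda .
\]
The triangle inequality finishes the proof.
\end{proof}

\paragraph{Time and memory.}
Suppose all batches are accurate. Then $\hat f$ always lies in $\cL(\cH)$, so it can be stored as a list of at most $Cm$ units and coefficients. Each residual $f$ has the form required by Lemma~\ref{lem:screen}, with the same fields $R_j$.

A set that passes line 2 of \textsc{Visit} lies in some $R_j\cup R_{j'}$. There are at most $4^Km^2$ such sets, and each is reached in at most $(2K)!$ orders. So $\textsc{Visit}(\emptyset)$ makes at most $Cm^2d$ recursive calls, and it is itself called at most $|\cH|+1\le Cm$ times. Each call performs $Cm$ heaviness tests and $Cm^2$ further operations. A test on a batch of size $n$ costs $Cmn$, including recomputation of the residual labels. The total is $Cm^5nd$. The memory holds $\hat f$, $\cK$, a stack of constant depth, and the block means of one statistic.

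Problem \eqref{eq:fit} is a least-squares problem with at most $Cm$ unknowns, equations and nonzero matrix entries, and the entries come from a finite table. Conjugate gradients on the normal equations solve it exactly in $Cm^2$ operations and $Cm$ words.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $F\in\cL(\cH)$, the components $F_S$ lie, after renaming, in fixed finite-dimensional spaces. Equivalence of norms and Lemma~\ref{lem:estimate} give
\begin{equation}\label{eq:equiv}
 \Lip(F_S)\le C\|F_S\|_2,\qquad\|F-\E F\|_4\le C_1\sd(F),
\end{equation}
where we take $C_1\ge1$. Fix $D$ large enough for Lemma~\ref{lem:fit} and for Lemma~\ref{lem:screen} with $\eta=0$.

Suppose a round starts with $\sd(f)\le e$. Take $\Lambda=C_1e+\sigma$ and $\theta=ce^2/(P\Lambda^2)$. By Lemma~\ref{lem:estimate}, a batch of size $CP^2(1+\sigma/e)^4\log(2d\ell/\delta)$ is accurate with probability at least $1-\delta/\ell$. The family $\cH$ has at most $4^KP$ intersecting pairs, and $a_{S'}\le C\Lambda$ by \eqref{eq:equiv}. So Lemma~\ref{lem:screen} gives $\Var(r)\le CP\theta\Lambda^2$. Since $f-r=\sum_{S\in\cK}A_Sf\in\cL(\cK)$ and $m\le P$, Lemma~\ref{lem:fit} gives
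\[
 \sd(f-h)\le C\sqrt{P\theta}\,\Lambda=C\sqrt c\,e\le e/2
\]
if $c$ is small enough. Use $e=2^{-t}\epsilon_0>\epsilon$ in rounds $t=0,\dots,\ell-1$. Summing the batch sizes gives the stated bound on $n$, and the final error $F=\hat f-f^\star$ has $\sd(F)\le\epsilon$.

By \eqref{eq:anchor} and \eqref{eq:equiv},
\begin{equation}\label{eq:param}
 \sum_{S\in\cH}\Lip(A_SF)^2\le C\sum_{S\in\cH}\|F_S\|_2^2\le C\epsilon^2 .
\end{equation}
We have $F=\sum_{S\in\cH}A_SF$ and $|A_SF(x)|\le\sqrt K\Lip(A_SF)\|x\|_\infty$, so Cauchy--Schwarz gives the uniform bound. Placing the unrolled trees of the units of $\hat f$ side by side gives a network with at most $Cm$ nonzero weights.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Write $F=\hat f-f^\star=\sum_uc_u(u^Tx)_+$, summing over ternary vectors with at most $k$ nonzeros. Let $u$ have support $S$ with $|S|=k$. The operator $A_S$ annihilates neurons with any other support, and changes a neuron with support $S$ only by neurons with smaller support. So the gradient of $A_SF$ jumps by $(c_u+c_{-u})u$ across a generic point of the hyperplane $u^Tx=0$. Hence $|c_u+c_{-u}|\le2\Lip(A_SF)$. By \eqref{eq:param}, the vector $(\hat v_u)$ is within $\ell_2$ distance $C\epsilon$ of the vector that equals $v_j$ at $\pm u_j$ and zero elsewhere. Both claims follow once $C\epsilon<\frac12\min_j|v_j|$.
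\end{proof}

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

\begin{proof}
Here $f=f^\star$ and $a_S\le2^K\sum_{j:R_j\supseteq S}\lambda_j$. Hence $\sum_{S\sim S'}a_Sa_{S'}\le16^K\Gamma^2$. In particular $a_S\le4^K\Gamma$, and Lemma~\ref{lem:estimate} gives $\|f-\E f\|_4\le C_1\Gamma$ for some $C_1\ge1$. Take $\Lambda=C_1\Gamma+\sigma$.

\emph{(i)} Let $\eta\in(0,1)$. By Arzel\`a--Ascoli, the $1$-Lipschitz units on $K$ inputs contain a finite $\eta$-net for the supremum norm on the unit ball. Close this net under renaming and zeroing of inputs to form the dictionary. By homogeneity, each $v_j\phi_j$ is within $\eta\lambda_j|x_{R_j}|$ of a multiple $g_j$ of a dictionary unit on $R_j$. Put $h^*=\sum_{S\in\cK}A_S\sum_jg_j\in\cL(\cK)$. Then
\[
 f-h^*=r+\sum_je_j,\qquad e_j=\sum_{S\in\cK,\ S\subseteq R_j}A_S(v_j\phi_j-g_j).
\]
Each $e_j$ depends only on $x_{R_j}$, and $\|e_j\|_2\le C\eta\lambda_j$. Terms with disjoint fields are independent, so $\sd(\sum_je_j)\le C\eta\Gamma$. For large $D$, Lemma~\ref{lem:screen} gives $\Var(r)\le16^K\eta\Gamma^2+C_\eta P\theta\Lambda^2$, and then Lemma~\ref{lem:fit} gives
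\[
 \sd(f-h)\le C\sqrt\eta\,\Gamma+C_\eta\sqrt{P\theta}\,\Lambda .
\]
Choose $\eta=c\epsilon^2$ and then $\theta=c_\epsilon\Gamma^2/(P\Lambda^2)$. The right side is at most $\epsilon\Gamma$, and Lemma~\ref{lem:estimate} gives the sample size. The output combines at most $Cm$ dictionary units, each of constant size.

\emph{(ii)} Take $\Gamma^2=\Delta m$, so that $\Lambda\ge1$. Let $M$ be the number of distinct maximal receptive fields outside $\cK$. Since $\cK$ is closed under subsets, each missed set lies in one of them. Thus $|\cH\setminus\cK|\le2^KM$. Each $S\in\cH$ meets at most $2^K\Delta$ members of $\cH$ and has $a_S\le2^K\Delta$. Hence \eqref{eq:screen} gives
\[
 \mu^2M\le\Var(r)\le(C\eta+C_\eta\theta\Lambda^2)M,
\]
where the constants also depend on $\Delta$. Choose $\eta$, and then $\theta=c/\Lambda^2$, so that the factor in parentheses is at most $\mu^2/2$. This forces $M=0$, that is, $\cK=\cH\cup\{\emptyset\}$. By Lemma~\ref{lem:estimate}, $C\Lambda^4\log(2d/\delta)$ samples suffice.
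\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use the pairwise correlation method of \citet{feldman}. Write $\mathcal I(w;y)$ for the chi-squared divergence of the joint law of $(w,y)$ from the product of its marginals.

\begin{lemma}\label{lem:sq}
Let $F:\R^N\to\R$, $y=F(x)+\xi$, $1\le t\le N$ and $d\ge2N^2$. Suppose that $\mathcal I(x;y)\le3$, and that for all $I\subseteq[N]$ with $|I|<t$,
\[
 \mathcal I(x_I;y)\le\gamma^2/2,\qquad\Var(\E[F\mid x_I])<\tfrac12\Var(F).
\]
Then learning $F(x_V)$, for an unknown tuple $V$ of $N$ distinct inputs, takes at least $\gamma^2(d/2N)^t/36$ queries of tolerance $\gamma$.
\end{lemma}

\begin{proof}
Choose a prime $q\in[d/2N,d/N]$, so that $q\ge N$, and identify $[N]\times\mathbb F_q$ with a subset of $[d]$. The graphs of the polynomials of degree less than $t$ give $q^t$ tuples. Any two of them share inputs only at a common set $I$ of fewer than $t$ positions.

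Let $\E_0$ denote expectation when $x$ and $y$ are independent with the correct marginals, and let $\rho_V$ be the likelihood ratio of the model $V$ against this law. For distinct tuples, conditioning on $y$ and the shared inputs gives $\E_0(\rho_V-1)(\rho_{V'}-1)=\mathcal I(x_I;y)\in[0,\gamma^2/2]$. Also $\E_0(\rho_V-1)^2\le3$. Suppose the mean of a query differs from its $\E_0$ mean by more than $\gamma$ for $B$ tuples. With suitable signs, Cauchy--Schwarz gives
\[
 B^2\gamma^2\le\E_0\Big(\sum\pm(\rho_V-1)\Big)^2\le3B+B^2\gamma^2/2,
\]
so $B\le6/\gamma^2$.

Let the oracle answer with the $\E_0$ mean whenever this is allowed. For each random seed, an algorithm making $Q$ queries then has the same output on all but $6Q/\gamma^2$ tuples. Two distinct targets have covariance $\Var(\E[F\mid x_I])<\frac12\Var F$, so their difference has standard deviation greater than $\sd(F)$. The common output therefore succeeds for at most one of them. Hence $6Q/\gamma^2+1\ge\frac23q^t$, which implies the claim since $q^t\ge2$.
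\end{proof}

To bound $\mathcal I$, suppose $\E G=0$ and $\xi$ is independent of $(w,G)$. Let $\varphi$ be the standard normal density and put $R_w(y)=\E[e^{Gy-G^2/2}\mid w]$. Given $w$, the sum $G+\xi$ has density $R_w\varphi$, and Jensen's inequality gives $\E R_w(y)\ge e^{-\E G^2/2}$. Therefore
\begin{equation}\label{eq:chi}
 \mathcal I(w;G+\xi)\le e^{\E G^2/2}\int\Var(R_w(y))\,\varphi(y)\,dy\le e^{\E G^2/2}\big(\E e^{GG'}-1\big),
\end{equation}
where $G,G'$ are conditionally i.i.d.\ given $w$. The last step uses $\Var(R_w)\le\E(R_w-1)^2$ and $\int R_w^2\varphi=\E[e^{GG'}\mid w]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
The network in \eqref{eq:parity}, taken from \citet{goel}, is odd in each input. It is nonzero because, for even $k$, the neurons $u$ and $-u$ have equal output weights and so their kinks do not cancel. Split $N=kb$ inputs into $b$ blocks of size $k$, and let
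\[
 F=\frac{1}{2^{k+1}\sqrt{kb}}\sum_{j=1}^b\pi(x_{\text{block }j}).
\]
Then $F$ is $\frac12$-Lipschitz, $\sd(F)$ is positive and depends only on $k$, and $\E[F\mid x_I]=0$ for $|I|<k$.

If $G$ is centered and $\lambda$-Lipschitz, Gaussian concentration gives $\E G^2\le\lambda^2$ and $\E G^{2l}\le2\,l!\,(2\lambda^2)^l$. Taking $G=F$ and $w=x$ in \eqref{eq:chi} gives $\mathcal I(x;y)\le2e^{1/8}\le3$.

For $|I|<k$, let $G$ be the part of $F$ from the blocks that meet $I$. It has $\lambda^2\le\min\{k/4b,1/4\}$, and $\E[GG']=0$ for $w=x_I$. The other blocks add independent noise, which cannot increase $\mathcal I$. Hence
\[
 \mathcal I(x_I;y)\le e^{1/8}\sum_{l\ge2}2(2\lambda^2)^l\le16e^{1/8}\lambda^4\le2k^2/b^2 .
\]
Apply Lemma~\ref{lem:sq} with $t=k$ and $\gamma=2k/b$. Since $2kb\le d^{1/3}$, the resulting bound is at least $d^{2(k-1)/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
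We use a periodic link function, in the spirit of \citet{szb}. Put $a=\sqrt{2\log d}$ and divide $[-a,a]$ into $d$ equal intervals. Let $\omega$ interpolate linearly, at their endpoints, the distribution function of a standard Gaussian conditioned on $[-a,a]$, and let $\omega$ be constant on each side of this interval. Define
\[
 F(x)=\operatorname{dist}\Big(\sum_{i=1}^K\omega(x_i),\ \mathbb Z\Big).
\]
The function $\omega$ is a combination of $d+1$ ReLUs with biases, and is $1$-Lipschitz for large $d$. On $[0,K]$ we have $\operatorname{dist}(z,\mathbb Z)=z_++2\sum_{j=1}^{2K-1}(-1)^j(z-j/2)_+$. So $F$ has the stated architecture.

We have $\mathbb P(|x_i|\le a)\ge1-1/d$, and $\varphi$ varies by a factor of at most $e^{2a^2/d}$ on each interval. Thus for large $d$ the law of $\omega(x_i)$ dominates $1-\beta$ times the uniform law on $[0,1]$, where $\beta=d^{-1/2}$.

Let $t=K/2$ and $|I|<t$, and choose $t$ coordinates outside $I$. With probability $1-\beta^t$, one of them is drawn from the uniform part of its law, and then the sum is uniform modulo one. So the law of $F$ given $x_I$ is
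\[
 (1-\beta^t)\,\mathrm{Unif}[0,\tfrac12]+\beta^t\nu_{x_I}
\]
for some law $\nu_{x_I}$ on $[0,\frac12]$. It follows that $\Var(F)\to1/48$ as $d\to\infty$, while $\Var(\E[F\mid x_I])\le\beta^{2t}$.

Apply \eqref{eq:chi} with $G=F-\E F$, so that $|G|\le\frac12$. Its second bound gives $\mathcal I(x;y)\le3$. For $w=x_I$, only the second mixture component contributes to $\Var(R_w)$, so its first bound gives $\mathcal I(x_I;y)\le e^{1/8}e^{1/4}\beta^{2t}\le2d^{-t}$. For large $d$, Lemma~\ref{lem:sq} therefore applies with $N=K$ and $\gamma=d^{-K/8}$. It gives at least $d^{-K/4}(d/2K)^{K/2}/36=c_Kd^{K/4}$ queries.
\end{proof}

\end{document}
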